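\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Was}{\mathcal W}
\newcommand{\BB}{\mathcal B}

\begin{document}
\title{Rate of Convergence of the Empirical Cross-over Function\\ in the Skorohod Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bharath, Pozdnyakov and Dey proved a functional CLT for the Empirical Cross-over Function in the Skorohod space $D[a,b]$. We determine how fast this convergence can be, in the Wasserstein distance built on the usual Skorohod metric. Let $q$ be the quantile density and $q_*$ its maximum on $[a,b]$. Under their assumptions, with a positive density, the distance from the normalized process to any continuous process is at least $(q_*/2-o(1))n^{-1/2}\log n$. If moreover the third moment is finite and $q$ is Lipschitz near $[a,b]$, the Gaussian limit attains this bound, and we find the distance up to $O(n^{-1/2})$: it is half the expected size of the largest jump. Examples show that no moment of order below three suffices, and that a finite variance gives no rate at all.
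\end{abstract}

\noindent\textbf{Keywords:} Clustering; L-statistics; Functional CLT; Rate of convergence; Skorohod embedding.

\section{Introduction}

Let $W_{(1)}\le\dots\le W_{(n)}$ be the order statistics of an i.i.d.\ sample $W_1,\dots,W_n$ from $F$. Write $W_j^-$ for the mean of the $j$ smallest observations and $W_j^+$ for the mean of the others. Bharath, Pozdnyakov and Dey (2011) introduced the \emph{Empirical Cross-over Function} (ECF)
\begin{equation}\label{ecf}
G_n(p)=g_j:=W_j^-+W_j^+-W_{(j)}-W_{(j+1)},\qquad \frac{j-1}n\le p<\frac jn .
\end{equation}
It estimates a function $G$ whose zeros are the stationary points of the two-cluster criterion of Hartigan (1978). They proved that $U_n=\sqrt n(G_n-G)$ converges weakly to a Gaussian process $U$ in $D[a,b]$, $0<a<b<1$, with the $J_1$ topology. In a sequel (2013) they deduced asymptotic normality of the empirical split point. Neither paper gives a rate for the functional CLT.

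Rates for processes of this kind are usually studied in the uniform metric. There the Skorohod embedding gives only $n^{-1/4}$, up to logarithms (Brillinger 1969; Kiefer 1969). The order $n^{-1/2}\log n$ was reached by Koml\'os, Major and Tusn\'ady (1975) for the empirical process and by Cs\"org\H o and R\'ev\'esz (1978) for the quantile process; see Necir (2026) for recent weighted approximations. This order is optimal, but the constant is not identified. For the uniform empirical process the classical lower and upper constants are $1/6$ and $12$ (Cs\"org\H o and R\'ev\'esz 1981, Section 4.4; Bretagnolle and Massart 1989).

We show that in the Skorohod metric, in whose topology the functional CLT for the ECF was stated, the constant and the next term can both be found. Let $\Was$ be the corresponding Wasserstein distance, let $q=1/f(F^{-1})$ be the quantile density, and put $q_*=\max_{[a,b]}q$. If, in addition to the assumptions of that theorem, the third moment is finite and $q$ is Lipschitz near $[a,b]$, then
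\begin{equation}\label{main}
\Was(U_n,U)=\frac{q_*}{2\sqrt n}\left(\log n+\log\log n+\log\int_a^b n^{1-q_*/q(p)}\,dp+O(1)\right).
\end{equation}
No other continuous process, Gaussian or not, is closer to $U_n$ by more than $O(n^{-1/2})$. The leading term of (\ref{main}) is a lower bound without the two additional assumptions. We are not aware of an earlier exact constant of this kind for an empirical or quantile process.

The lower bound comes from the largest gap in the sample, whose size is classical (see Deheuvels 1984). The main work is to show that nothing else contributes. Constructions that are accurate in the uniform metric cannot do this, because their error is at least twice as large. We return instead to the Skorohod embedding, whose $n^{-1/4}$ error is caused by a random clock and can be absorbed by a time change. The obstacle is that a time change must fix both ends of $[a,b]$. We overcome it by combining the representation of R\'enyi (1953) with the transformation of Doob (1949), which sends an endpoint to infinite time.

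\section{The Empirical Cross-over Function and its jumps}

Fix $0<a<b<1$ and write $Q=F^{-1}$. We use the following assumptions.
\begin{description}
\item[$A1$.] $F$ is absolutely continuous and invertible, and its density $f$ is positive at $Q(p)$ for $0<p<1$.
\item[$A2$.] $EW_1^2<\infty$.
\item[$A3$.] $F$ has a second derivative at $Q(p)$ for $0<p<1$.
\item[$A4$.] $E|W_1|^3<\infty$, and $q=Q'$ is Lipschitz on a neighbourhood of $[a,b]$.
\end{description}
The first three are those of Bharath et al.\ (2011), where positivity of $f$ is implicit in the limiting variance. They make $q$ positive and continuous. The Lipschitz condition holds if $Q$ is twice continuously differentiable, as assumed in their 2013 paper.

Let $\mu_l(p),\sigma_l^2(p)$ be the mean and variance of $W_1$ given $W_1<Q(p)$, and $\mu_u(p),\sigma_u^2(p)$ those given $W_1\ge Q(p)$. The cross-over function is $G=\mu_l+\mu_u-2Q$. Under $A1$--$A3$, the limit $U$ in Theorem 2 of Bharath et al.\ (2011) is the centred Gaussian process with the same covariance as
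\[
\theta_p=\frac{(W_1-Q(p))_+}{1-p}-\frac{(Q(p)-W_1)_+}{p}+2q(p)\mathbf 1\{W_1<Q(p)\}.
\]
We take its continuous version.

The Skorohod metric on $D[a,b]$ is (Billingsley 1968)
\[
d(x,y)=\inf_\lambda\max\Big\{\sup_p|\lambda(p)-p|,\ \sup_p|x(\lambda(p))-y(p)|\Big\},
\]
where $\lambda$ ranges over the increasing homeomorphisms of $[a,b]$. For two processes, $\Was(Y,Y')$ is the infimum of $E\,d(Y,Y')$ over all couplings, and $\pi(Y,Y')$ is the Prohorov distance between their laws with respect to $d$.

\begin{remark}
Time changes preserve the sizes of jumps. Hence, if $J_n$ is the largest absolute jump of $U_n$ in $(a,b]$,
\begin{equation}\label{half}
d(U_n,y)\ge J_n/2\qquad\text{for every continuous }y.
\end{equation}
The jump of $G_n$ at $j/n$ is
\[
g_{j+1}-g_j=\frac{W_{(j+1)}-W_j^-}{j+1}+\frac{W_{j+1}^+-W_{(j+1)}}{n-j}-(W_{(j+2)}-W_{(j)}).
\]
Put $S_n=n^{-1}\sum_i|W_i|$. When $j/n$ is bounded away from $0$ and $1$, the quantities $|W_{(j)}|$ and $|W_j^\pm|$ are at most $CS_n$. Therefore
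\begin{equation}\label{jump}
\big|\,n(g_j-g_{j+1})-n(W_{(j+2)}-W_{(j)})\,\big|\le CS_n .
\end{equation}
\end{remark}

\begin{remark}
Let $\bar G_n$ be the polygon through the points $((j-\frac12)/n,\,g_j)$, and put $\bar U_n=\sqrt n(\bar G_n-G)$. This polygon passes through the middle of each jump, so
\begin{equation}\label{poly}
|G_n(t)-\bar G_n(t)|\le\tfrac12|g_{j+1}-g_j|\qquad\text{if }|nt-j|\le\tfrac12 .
\end{equation}
\end{remark}

\begin{remark}
We shall use the mean central limit theorem in the following form (Goldstein 2010). Let $S$ be a sum of $k$ i.i.d.\ variables with mean $\mu$, variance $\sigma^2$ and third absolute central moment $\rho$. Then $S$ can be realized as a nondecreasing function of a standard normal variable $N$, with
\begin{equation}\label{mclt}
E|S-k\mu-\sigma\sqrt k\,N|\le\rho/\sigma^2 .
\end{equation}
\end{remark}

Throughout, $n$ is large, constants may depend on $F,a,b$, and $\|\cdot\|_\nu$ is the $L^\nu$ norm. A random term is $O_1(c_n)$ if the supremum of its absolute value over the free variables ($p$, $t$, $j$) has mean at most $Cc_n$. It is $O_*(c_n)$ if, for every $\nu$, this supremum has $L^\nu$ norm at most $C_\nu c_n$. We write $W_{(j)}=Q(V_j)$ with uniform order statistics $V_j$. In law, $V_j=\Gamma_j/\Gamma_{n+1}$, where $\Gamma_j=e_1+\dots+e_j$ and the $e_i$ are independent standard exponentials. By the Dvoretzky--Kiefer--Wolfowitz inequality, $V_j-j/n=O_*(n^{-1/2})$.

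\section{Rates of convergence for $G_n$}

We begin with the bound that no approximation by continuous processes can beat.

\begin{theorem}\label{th:lower}
Assume $A1$--$A3$. For every sequence of processes $Y_n$ with continuous paths, and in particular for $Y_n=U$,
\[
\liminf_{n\to\infty}\frac{\sqrt n}{\log n}\Was(U_n,Y_n)\ge\frac{q_*}2,\qquad
\liminf_{n\to\infty}\frac{\sqrt n}{\log n}\pi(U_n,Y_n)\ge\frac{3q_*}4 .
\]
\end{theorem}

\begin{proof}
Fix $0<q_1<q_2<q_*$, and a nondegenerate closed interval $I\subset(a,b)$ with $q>q_2$ on a neighbourhood of $I$. Outside an event of probability $O(1/n)$, we have $S_n\le E|W_1|+1$ and $n/\Gamma_{n+1}\ge q_1/q_2$, and all $V_j,V_{j+1}$ with $j/n\in I$ lie in that neighbourhood. Then
\begin{equation}\label{gap}
\max_{j/n\in I}n(W_{(j+1)}-W_{(j)})\ge q_1e^*,\qquad e^*=\max_{j/n\in I}e_{j+1},
\end{equation}
and (\ref{jump}) gives $\sqrt nJ_n\ge q_1e^*-C$. Since $e^*/\log n\to1$ in probability, the first claim follows from (\ref{half}) on letting $q_1\uparrow q_*$.

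For $1<y<3/2$ we have $P(e^*>y\log n)\ge cn^{1-y}$. Thus $\epsilon=(q_1y\log n-C)/(2\sqrt n)$ satisfies $P(J_n\ge2\epsilon)>\epsilon$ for large $n$. The open $\epsilon$-neighbourhood of the set of paths with a jump of size at least $2\epsilon$ contains no continuous path. Hence $\pi(U_n,Y_n)\ge\epsilon$. Let $y\uparrow3/2$ and $q_1\uparrow q_*$.
\end{proof}

For the main result, put
\[
I_n=\int_a^bn^{1-q_*/q(p)}\,dp,\qquad t_n=q_*\log(nI_n\log n).
\]

\begin{theorem}\label{th:main}
Assume $A1$--$A4$.
\begin{enumerate}
\item[(a)] Formula (\ref{main}) holds. More precisely,
\[
\Was(U_n,U)=\tfrac12EJ_n+O(n^{-1/2})=\frac{t_n+O(1)}{2\sqrt n}.
\]
\item[(b)] $\Was(\bar U_n,U)=O\big(n^{-1/2}(\log n)^\epsilon\big)$ for every $\epsilon>0$.
\item[(c)] Under any couplings, and for every $\epsilon>0$, both $\sup|U_n-U|$ and $\sup|\bar U_n-U|$ exceed $(q_*-\epsilon)n^{-1/2}\log n$ with probability tending to one.
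\end{enumerate}
\end{theorem}

The proof needs three lemmas. The first contains the coupling. Its stopping rule is the one that Az\'ema and Yor (1979) assign to a centred exponential law.

\begin{lemma}\label{l:bridge}
Let $m\ge2$. Let $V_1<\dots<V_{m-1}$ be the order statistics of $m-1$ uniform variables, with $V_0=0$ and $V_m=1$, and let $X$ be the polygon on $[0,m]$ with $X(r)=mV_r-r$. One can construct $X$ together with a Brownian bridge $\BB$ on $[0,m]$ and a random continuous nondecreasing map $\phi$ of $[0,m]$ onto itself so that, for all $\nu\ge1$ and $\rho>0$,
\begin{enumerate}
\item[(i)] $\big\|\sup_s|\phi(s)-s|\big\|_\nu\le C_\nu\sqrt m$;
\item[(ii)] $\big\|\sup\{|X(\phi(s))-\BB(s)|:\ \rho\le1+\phi(s)\le2\rho\}\big\|_\nu\le C_\nu$;
\item[(iii)] $\big\|\sup_x|\int_x^m(X(s)-\BB(s))\,ds|\big\|_2\le Cm$.
\end{enumerate}
The constants do not depend on $m$ or $\rho$.
\end{lemma}

\begin{proof}
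Let $B$ be a Brownian motion and $u_m=0$. For $r=m-1,\dots,1$, let $u_r$ be the first time after $u_{r+1}$ at which $B$ lies $1/r$ below its running maximum since $u_{r+1}$. Write $u_r-u_{r+1}=\tau_r/r^2$, and write the rise of this maximum as $e_r/r$. By scaling and the strong Markov property, the pairs $(e_r,\tau_r)$ are i.i.d. By L\'evy's theorem (see also Taylor 1975), $e_r$ is standard exponential and $\tau_r$ is distributed as the exit time of $B$ from $[-1,1]$. Thus $E\tau_r=1$, and $\tau_r$ has all positive and negative moments. Define
\[
Z_r=B(u_r)=\sum_{i=r}^{m-1}\frac{e_i-1}i,\qquad
V_r=\exp\Big(-\sum_{i=r}^{m-1}\frac{e_i}i\Big),\qquad
T_r=\frac1{u_r+1/m},
\]
and $\BB(s)=-sB(1/s-1/m)$. The $V_r$ are uniform order statistics by R\'enyi's representation. The process $\BB$ is a Brownian bridge, since its covariance is $s(1-s'/m)$ for $s\le s'$. Also $0<T_1<\dots<T_m=m$.

For $s\in[T_r,T_{r+1}]$, let $h(s)\in[0,1]$ be the fraction of the rise $e_r/r$ that the running maximum has achieved by time $1/s-1/m$, and set $\phi(s)=r+1-h(s)$. On $[0,T_1]$ set $\phi(s)=s/T_1$. Then $\phi$ is continuous, nondecreasing and onto, with $\phi(T_r)=r$. Let $Z$ be the polygon through the $Z_r$. For $s\in[T_r,T_{r+1}]$ we have $Z(\phi(s))=Z_{r+1}+h(s)(e_r-1)/r$, while $B(1/s-1/m)$ lies at most $1/r$ below $Z_{r+1}+h(s)e_r/r$. Hence
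\begin{equation}\label{track}
|B(1/s-1/m)-Z(\phi(s))|\le1/r .
\end{equation}

We next collect moment bounds. All indices are at most $m$. We have
\[
\frac1{T_r}-\frac1r=\sum_{i=r}^{m-1}\frac{\tau_i-1}{i^2}+\sum_{i=r}^{m-1}\frac1{i^2(i+1)},
\]
and the last sum is at most $r^{-2}$. The inequalities of Doob and Burkholder give, for integers $R\ge1$,
\begin{equation}\label{mom1}
\Big\|\max_{r\ge R}|Z_r|\Big\|_\nu\le C_\nu R^{-1/2},\qquad
\Big\|\max_{r\ge R}|T_r^{-1}-r^{-1}|\Big\|_\nu\le C_\nu R^{-3/2}.
\end{equation}
If $2R>m$, then $T_R<2R$. Otherwise
\[
T_R\le 4R^2\Big/\sum_{i=R}^{2R-1}\tau_i\le4\sum_{i=R}^{2R-1}\tau_i^{-1}.
\]
Thus $\|T_R\|_\nu\le C_\nu R$. The moments of the beta law give $\|mV_R\|_\nu\le C_\nu R$. Since $|T_r-r|=rT_r|T_r^{-1}-r^{-1}|$ and $T_r$ is increasing,
\begin{equation}\label{mom2}
\Big\|\max_{R\le r\le2R}|T_r-r|\Big\|_\nu\le C_\nu\sqrt R .
\end{equation}
As $|\phi(s)-s|\le1+\max_r|T_r-r|$, summing over dyadic $R$ proves (i).

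For (ii), write $mV_r=r\exp(-Z_r-\gamma_r)$, where $\gamma_r=\sum_{i=r}^{m-1}i^{-1}-\log(m/r)\in[0,1/r]$. Taylor's formula gives
\begin{equation}\label{XZ}
|X(r)+rZ_r|\le1+(r+mV_r)(|Z_r|+1/r)^2 .
\end{equation}
On $[r,r+1]$, the function $xZ(x)$ differs from its chord by at most $|Z_{r+1}-Z_r|$. Moreover, by (\ref{track}), for $s\in[T_r,T_{r+1}]$ and $x=\phi(s)$,
\[
|\BB(s)+xZ(x)|\le T_{r+1}/r+|s-x|\,|Z(x)| .
\]
By (\ref{mom1}), (\ref{mom2}) and H\"older's inequality, the maximum of each of these three errors over $R\le r\le2R$ has all moments bounded uniformly in $R$ and $m$. A bounded number of such ranges covers the part of the range in (ii) with $s\ge T_1$. For $s\le T_1$ we have $|X(\phi(s))|\le|X(1)|$. By the strong Markov property at $u_1$, we also have $|\BB(s)|\le T_1|Z_1|+\sqrt{T_1}\sup|\beta_0|$, where $\beta_0$ is a standard Brownian bridge. This proves (ii).

For (iii), write $\approx$ for equality up to an error whose maximum over $x$ has $L^2$ norm $O(m)$. Both $\sup|X|$ and $\sup|\BB|$ are $O_*(\sqrt m)$, so it suffices to consider integers $x\ge1$. By (\ref{mom1}) and (\ref{XZ}),
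\[
\int_x^mX\approx-\frac12\sum_{r=x}^{m-1}Z_r\big((r+1)^2-r^2\big).
\]
On $[T_r,T_{r+1}]$ we have $|B(1/s-1/m)-Z_r|\le(e_r+1)/r$, and the length $T_{r+1}-T_r=T_rT_{r+1}\tau_r/r^2$ has bounded moments. Using (i) to move the lower limit,
\[
\int_x^m\BB\approx\int_{T_x}^m\BB\approx-\frac12\sum_{r=x}^{m-1}Z_r(T_{r+1}^2-T_r^2).
\]
Put $D_r=T_r^2-r^2$. Summation by parts yields
\[
2\int_x^m(X-\BB)\approx\sum_{r=x}^{m-1}Z_r(D_{r+1}-D_r)
=-Z_xD_x+\sum_{r=x}^{m-1}D_{r+1}\frac{e_r-1}r .
\]
The maximum of $|Z_xD_x|$ over $R\le x\le2R$ has $L^2$ norm $O(R)$, and these bounds sum to $O(m)$ over dyadic $R$. The last sum is a martingale as $x$ decreases, because $D_{r+1}$ depends only on the pairs with index above $r$. Since $\|D_{r+1}\|_2\le Cr^{3/2}$, its variance is $O(m^2)$. Doob's inequality completes the proof.
\end{proof}

The errors in (ii) are bounded on each dyadic scale, but there are about $\log m$ scales, accumulating at $0$. We therefore join two copies of the coupling at a point which will be chosen away from the likely positions of large jumps.

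Let $k_1=\lfloor na\rfloor$ and $k_3=\lceil nb\rceil+2$. Let $k_2$ be any integer with $k_2/n$ in the middle third of $[a,b]$. From now on $V(\cdot)$ is the polygon through the uniform order statistics $V_j$, $k_1\le j\le k_3$, of a sample of size $n$, and $X(x)=nV(x)-x$.

\begin{lemma}\label{l:glue}
One can construct $X$ together with a standard Brownian bridge $\beta$ and a random continuous nondecreasing map $\phi$ of $[a,b]$ onto $[k_1,k_3]$ so that
\begin{gather}
\phi(p)-np=O_*(\sqrt n),\qquad \int_a^p\big(X(nt)-\sqrt n\beta(t)\big)\,dt=O_1(1),\label{g1}\\
|X(\phi(p))-\sqrt n\beta(p)|\le\xi_{i(p)}+O_1(1).\label{g2}
\end{gather}
Here $i(p)$ is the integer $i\in[0,\log_2n]$ with $2^{-i-1}<(1+|\phi(p)-k_2|)/n\le2^{-i}$, and the $\xi_i$ are random variables with $\|\xi_i\|_\nu\le C_\nu$ for every $\nu$. The constants do not depend on $i$ or $k_2$.
\end{lemma}

\begin{proof}
Put $c=k_2/n$. The ranks $k_1,k_2,k_3$ cut $\Gamma_{n+1}$ into four independent gamma variables. Couple them by (\ref{mclt}) to four independent normal variables. Take these as the standardized increments of a Brownian motion $w$ over $[0,a]$, $[a,c]$, $[c,b]$ and $[b,1]$, and put $\beta(t)=w(t)-tw(1)$. Since
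\[
X(k)=\Big(\Gamma_k-k-\frac kn(\Gamma_{n+1}-n)\Big)\frac n{\Gamma_{n+1}},\qquad
\frac n{\Gamma_{n+1}}=1+O_*(n^{-1/2}),
\]
the values $X(k_1),X(k_2),X(k_3)$ are within $O_1(1)$ of $\sqrt n\beta(a),\sqrt n\beta(c),\sqrt n\beta(b)$.

The order statistics inside the two middle blocks, rescaled to $[0,1]$, are independent of each other and of the four gamma variables. Likewise, the bridges of $w$ over $[a,c]$ and $[c,b]$ are independent of each other and of the four increments. We may therefore supply them from two independent copies of Lemma \ref{l:bridge}. For the right block take $m=k_3-k_2$, denote that copy by $(X_0,\BB_0,\phi_0)$, and write $p=c+(b-c)s/m$. Then
\begin{align*}
X(k_2+s)&=X(k_2)+\frac sm\big(X(k_3)-X(k_2)\big)+\kappa X_0(s),\\
\sqrt n\beta(p)&=\sqrt n\beta(c)+\frac sm\sqrt n\big(\beta(b)-\beta(c)\big)+\kappa'\BB_0(s),
\end{align*}
where $\kappa=n(V_{k_3}-V_{k_2})/m=1+O_*(n^{-1/2})$ and $\kappa'=\sqrt{n(b-c)/m}=1+O(1/n)$. Set $\phi(p)=k_2+\phi_0(s)$.

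Replacing $\kappa$ and $\kappa'$ by $1$ costs $O_*(1)$. The two linear parts differ by $O_1(1)$. Their slopes are $O_*(n^{-1/2})$, so evaluating one of them at $\phi_0(s)$ instead of $s$ costs $O_*(1)$. Finally, $|k_2+s-np|\le3$. Thus Lemma \ref{l:bridge} gives (\ref{g1}) and (\ref{g2}) on $[c,b]$, with the integral starting from $c$. The left block is treated in the same way after reflection, so that $s=0$ again corresponds to $k_2$.
\end{proof}

\begin{lemma}\label{l:jumps}
Assume $A1$--$A4$ and put $\delta=\frac12\min_{[a,b]}q$. Then $\sqrt n\,EJ_n=t_n+O(1)$. Moreover, $k_2=k_2(n)$ can be chosen so that, with $\ell_j=\log\{n/(1+|j-k_2|)\}$,
\begin{equation}\label{pen}
E\max_{na-1\le j\le nb+1}\big(n|g_{j+1}-g_j|+\delta\ell_j\big)\le t_n+C .
\end{equation}
\end{lemma}

\begin{proof}
The statement concerns only the law of the sample, so we use the gamma representation. Let $q_j$ be the value of $q$ at the point of $[a,b]$ nearest to $j/n$, and put $H_j=q_j(e_{j+1}+e_{j+2})$. Except on an event of exponentially small probability, the relevant $V_j$ lie in an interval where $q$ is Lipschitz. By $A2$ and the Cauchy--Schwarz inequality, that event contributes $O_1(1)$ to the error below. Since $\max_je_j=O_*(\log n)$, the mean value theorem and (\ref{jump}) give
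\[
n|g_{j+1}-g_j|=H_j+O_1(1).
\]

Let $P_j(t)=P(H_j>t)$, which equals $(1+t/q_j)e^{-t/q_j}$ for $t\ge0$. We claim that
\begin{equation}\label{one}
\sum_jP_j(t_n)\asymp1,
\end{equation}
and that the same holds for the sum over even $j\in(na,nb]$. Put
\[
\Phi(t)=\int_a^b\exp\{-t(1/q(p)-1/q_*)\}\,dp ,
\]
so that $I_n=\Phi(q_*\log n)$. The Lipschitz condition gives $c/t\le\Phi(t)\le1$ for $t\ge1$. Hence $t_n=q_*\log n+O(\log\log n)$. As $\log\Phi$ is convex and nonincreasing,
\[
0\le-(\log\Phi)'(t)\le t^{-1}\log\{\Phi(0)/\Phi(t)\}=O(t^{-1}\log t).
\]
It follows that $\Phi(t_n)/I_n\to1$. The function $(1+t_n/q(p))e^{-t_n/q(p)}$ changes by a factor $1+o(1)$ when $p$ moves by $O(1/n)$. Both sums are therefore of order $nt_ne^{-t_n/q_*}\Phi(t_n)\asymp1$, as claimed.

The hazard rate of $H_j$ is at most $1/(2\delta)$ everywhere, and at least $1/(2q_*)$ on $[q_*,\infty)$. The $H_j$ with even $j$ are independent. So for $0\le x\le t_n-q_*$,
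\[
P\Big(\max_{na<j\le nb}H_j\le t_n-x\Big)\le\exp\big(-ce^{x/(2q_*)}\big).
\]
Integration gives $\sqrt n\,EJ_n\ge t_n-C$. In the other direction, for $x\ge0$,
\[
P\Big(\max_j(H_j+\delta\ell_j)>t_n+x\Big)\le e^{-x/(2q_*)}\sum_jP_j(t_n)\sqrt{\frac n{1+|j-k_2|}} .
\]
The average of the square root over the admissible values of $k_2$ is bounded uniformly in $j$. By (\ref{one}), some choice of $k_2$ makes the sum bounded. Integration gives (\ref{pen}). Since $\ell_j\ge0$, it also gives $\sqrt n\,EJ_n\le t_n+C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Choose $k_2$ by Lemma \ref{l:jumps} and take the coupling of Lemma \ref{l:glue}. We work on the event that $V_{k_1}$ and $V_{k_3}$ lie in small fixed neighbourhoods of $a$ and $b$, within the interval where $q$ is Lipschitz. Its complement has exponentially small probability. Since $\sup|G_n|+\sup|\bar G_n|\le CS_n$, the complement contributes only $O_1(1)$ to (\ref{key}) below.

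\emph{The two tails.} Given the central order statistics, the observations below $W_{(k_1)}$ and those above $W_{(k_3)}$ form two independent i.i.d.\ samples from truncations of $F$. Generate their sums by (\ref{mclt}) from standard normal variables $N^-,N^+$, independent of each other and of everything constructed so far. By $A4$, the right side of (\ref{mclt}) is uniformly bounded. Near $a$, the functions $\mu_l'$ and $\sigma_l$ are Lipschitz, and $a\mu_l'(a)=Q(a)-\mu_l(a)$. Also $X(k_1)=\sqrt n\beta(a)+O_1(1)$. The upper tail is similar, and we obtain
\[
\sum_{i<k_1}W_{(i)}=n\int_0^aQ+\sqrt nA^-+O_1(1),\qquad
\sum_{i>k_3}W_{(i)}=n\int_b^1Q+\sqrt nA^++O_1(1),
\]
where
\begin{align*}
A^-&=(Q(a)-\mu_l(a))\beta(a)+\sqrt a\,\sigma_l(a)N^-,\\
A^+&=(\mu_u(b)-Q(b))\beta(b)+\sqrt{1-b}\,\sigma_u(b)N^+ .
\end{align*}
Define
\[
K(t)=\frac1t\Big(A^-+\int_a^tq\beta\Big)+\frac1{1-t}\Big(A^++\int_t^bq\beta\Big),\qquad
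\tilde U=K-2q\beta .
\]
The law of $\tilde U$ does not depend on $n$, and the Lipschitz constant of $K$ has all moments.

\emph{The trimmed means.} For $t\in[a,b]$ and $k_1\le j\le k_3$ with $|j-nt|\le3$, Taylor's formula gives
\begin{equation}\label{taylor}
nW_{(j)}=nQ(t)+q(t)(nV_j-nt)+O_*(1).
\end{equation}
Summing these expansions, and using that $X$ is a polygon and $q$ is Lipschitz, we get
\[
\sum_{i=k_1}^jW_{(i)}=n\int_a^tQ+\int_a^tq(v)X(nv)\,dv+O_*(1).
\]
By (\ref{g1}) and integration by parts, the last integral equals $\sqrt n\int_a^tq\beta+O_1(1)$. The ranks from $j+1$ to $k_3$ are handled in the same way. Adding the tails gives
\begin{equation}\label{means}
n(W_j^-+W_j^+)=n(\mu_l(t)+\mu_u(t))+\sqrt nK(t)+O_1(1).
\end{equation}

\emph{The two order statistics.} Define $\psi$ on $[a,b]$ by
\[
2V(\psi(t))=V(nt+\tfrac12)+V(nt+\tfrac32).
\]
This map is continuous and strictly increasing, and $nt+\frac12<\psi(t)<nt+\frac32$. The right side of (\ref{taylor}) is affine in $V_j$, apart from its error term. Interpolating (\ref{taylor}) and (\ref{means}) therefore gives
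\begin{equation}\label{barU}
\sqrt n\,\bar U_n(t)=\sqrt nK(t)-2q(t)X(\psi(t))+O_1(1).
\end{equation}

\emph{The time change.} Let $\hat\phi(p)$ be the point of $[\psi(a),\psi(b)]\subset[k_1,k_3]$ nearest to $\phi(p)$, and put $\lambda=\psi^{-1}\circ\hat\phi$. This is a continuous nondecreasing map of $[a,b]$ onto itself, and $|n\lambda(p)-\phi(p)|\le5$. Hence $\lambda(p)-p=O_*(n^{-1/2})$, and
\[
\sqrt n\,|K(\lambda(p))-K(p)|+\sqrt n\,|q(\lambda(p))-q(p)|\,|\beta(p)|=O_*(1).
\]
The difference $|X(\hat\phi(p))-X(\phi(p))|$ is at most the variation of $X$ on $[k_1,k_1+3]$ and $[k_3-3,k_3]$, which is $O_*(1)$. So (\ref{barU}) and (\ref{g2}) give
\begin{equation}\label{key}
\sqrt n\,|\bar U_n(\lambda(p))-\tilde U(p)|\le2q_*\xi_{i(p)}+O_1(1).
\end{equation}
Now replace $\lambda(p)$ by $(1-\eta)\lambda(p)+\eta p$. For each outcome take $\eta>0$ so small that $\lambda$ moves by at most $1/n$ and the continuous function $\bar U_n\circ\lambda$ moves by at most $n^{-1/2}$. Then $\lambda$ is a homeomorphism, and the preceding estimates persist with larger constants.

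\emph{Conclusion.} Let $j$ be an integer nearest to $n\lambda(p)$. Then $|j-\phi(p)|\le7$, so $\ell_j\ge i(p)\log2-C\ge i(p)/2-C$. By (\ref{poly}) and (\ref{key}),
\[
\sqrt n\,|U_n(\lambda(p))-\tilde U(p)|\le\tfrac12\big(n|g_{j+1}-g_j|+\delta\ell_j\big)
+\sum_{i}\big(2q_*\xi_i-\delta i/4\big)_++O_1(1).
\]
The sum has bounded mean, because $(x-y)_+\le x^3/y^2$ for $x\ge0$ and $y>0$. With (\ref{pen}) and the bound on $\lambda(p)-p$, we obtain
\[
\sqrt n\,E\,d(U_n,\tilde U)\le t_n/2+C .
\]
In particular $U_n\Rightarrow\tilde U$, so $\tilde U$ has the law of $U$. The matching lower bound follows from (\ref{half}) and Lemma \ref{l:jumps}. This proves (a).

Part (b) follows from (\ref{key}), since $E\max_i\xi_i\le C_\nu(1+\log_2n)^{1/\nu}$ for every $\nu$.

For (c), add two consecutive instances of (\ref{jump}) to get
\[
n(g_{j-1}-g_{j+1})\ge2n(W_{(j+1)}-W_{(j)})-CS_n .
\]
The function $G$ is Lipschitz on $[a,b]$. By (\ref{gap}), with probability tending to one, there are thus two points $(j-\frac32)/n$ and $(j+\frac12)/n$ at which the values of $U_n$ differ by at least $(2q_1e^*-C)/\sqrt n$. At these points $U_n=\bar U_n$. On the other hand, L\'evy's modulus of continuity, applied to $K-2q\beta$, shows that the largest increment of $U$ over a distance $2/n$ is $O_P(\sqrt{\log n/n})$. The triangle inequality gives (c) when $q_1>q_*-\epsilon$.
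\end{proof}

\begin{remark}
The constant in (a) depends on the precise form of (\ref{ecf}). A large spacing enters the ECF through two successive jumps, one from $W_{(j+1)}$ and one from $W_{(j)}$, and a time change can treat them separately. If $W_{(j)}+W_{(j+1)}$ is replaced by the plug-in value $2W_{(j)}$, the limit is unchanged, but the proof of Theorem \ref{th:lower} gives the lower constant $q_*$ in place of $q_*/2$.
\end{remark}

\begin{remark}
The phenomenon in (b) also occurs for the uniform empirical process $\alpha_n$ on $[0,1]$. Take $m=n+1$ in Lemma \ref{l:bridge}, and let $V$ be the polygon through $V_0,\dots,V_m$. Then $|\sqrt n\,\alpha_n(V(x))+X(x)|\le1$ for all $x$. The time change $t\mapsto V(\phi(mt))$, made strictly increasing as above, gives $\Was(\alpha_n,\beta)=O(n^{-1/2}(\log n)^\epsilon)$ for every $\epsilon>0$. The Koml\'os--Major--Tusn\'ady order is therefore not optimal in the metric $d$.
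\end{remark}

Our last theorem shows that the third moment in $A4$ cannot be replaced by a lower one.

\begin{theorem}\label{th:moments}
\begin{enumerate}
\item[(a)] If $F$ is Student's law with $\alpha\in(2,3)$ degrees of freedom, then for some $c>0$ and all large $n$,
\[
\Was(U_n,U)\ge c\,n^{1-\alpha/2}(\log n)^{(1-\alpha)/2}.
\]
\item[(b)] For every positive sequence $\epsilon_n\to0$, there is an $F$ with finite variance and a positive $C^\infty$ density on $\mathbb R$ such that $\Was(U_n,U)\ge\epsilon_n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that under $A1$--$A3$ there is an $x_0\ge1$ such that, for all large $n$ and all $x\ge x_0$,
\begin{equation}\label{tail}
\Was(U_n,U)\ge\tfrac18\,xn\,P(W_1>x\sqrt n)-Ce^{-cx^2}.
\end{equation}
Put $j=\lfloor nb\rfloor+1$ and $w=Q((1+b)/2)$. Let $U_n^*$ be the value of $U_n(b)$ when $W_1$ is replaced by $w$. With probability tending to one, at least $j+1$ of $W_2,\dots,W_n$ lie below $w$ and, by $A2$, none exceeds $\sqrt n$. On this event, whenever $W_1>w$,
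\[
U_n(b)=U_n^*+\frac{\sqrt n\,(W_1-w)}{n-j}.
\]
The variables $U_n(b)$ are tight, and $U_n^*$ is independent of the event $\{w<W_1<w+1\}$, which has fixed positive probability. Hence $U_n^*$ is tight. Choose $x_0$ so that the event above and $\{U_n^*\ge-x_0/8\}$ hold together with probability at least $1/2$.

If in addition $W_1>x\sqrt n$, then $U_n(b)\ge3x/4$ for large $n$. The $n$ events obtained by letting each observation play the role of $W_1$ are disjoint. Therefore
\[
E\big(U_n(b)-x/2\big)_+\ge\tfrac18\,xn\,P(W_1>x\sqrt n).
\]
The functional $y\mapsto(y(b)-x/2)_+$ is $1$-Lipschitz for $d$, since time changes fix $b$. Its mean under the Gaussian process $U$ is at most $Ce^{-cx^2}$. This proves (\ref{tail}).

For (a), take $x$ to be a large constant multiple of $\sqrt{\log n}$. For (b), choose $n_1<n_2<\cdots$ so that $x_i=\log(1/\epsilon_{n_i})\ge1$ and $\sum_i32x_i\epsilon_{n_i}<1$. Let $F$ give weight $32\epsilon_{n_i}/(x_in_i)$ to $N(x_i\sqrt{n_i},1)$ for each $i$, and the remaining weight to $N(0,1)$. This mixture has finite variance and a positive smooth density. By (\ref{tail}),
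\[
\Was(U_{n_i},U)\ge2\epsilon_{n_i}-Ce^{-cx_i^2}\ge\epsilon_{n_i}
\]
for all large $i$.
\end{proof}

We finish by evaluating (\ref{main}). Its second term depends on the shape of $q$ near its maximum.

\begin{example}
For the normal and exponential laws, which are the two examples of Bharath et al.\ (2011), $q$ attains its maximum only at endpoints of $[a,b]$, with nonzero slope. Hence $I_n\asymp1/\log n$ and
\[
\Was(U_n,U)=\frac{q_*\log n+O(1)}{2\sqrt n}.
\]
On $[0.1,0.9]$, the constant $q_*/2$ is about $2.85$ for $N(0,1)$ and equals $5$ for the standard exponential law.
\end{example}

\begin{example}
For the uniform law on $(0,1)$ we have $q\equiv1$ and $I_n=b-a$, so
\[
\Was(U_n,U)=\frac{\log n+\log\log n+O(1)}{2\sqrt n}.
\]
\end{example}

\begin{example}
Let $F$ be the equal mixture of $N(-\mu,1)$ and $N(\mu,1)$ with $\mu>1$. Suppose that $a<1/2<b$ and that $Q(a),Q(b)$ lie between the two modes. Then $q$ has a unique, nondegenerate maximum at $1/2$, so $I_n\asymp(\log n)^{-1/2}$ and
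\[
\Was(U_n,U)=\sqrt{\frac\pi{2n}}\;e^{\mu^2/2}\Big(\log n+\tfrac12\log\log n+O(1)\Big).
\]
The leading constant grows rapidly as the two clusters separate.
\end{example}

\section{Concluding Remarks}

Under $A1$--$A3$, the functional CLT for the ECF can converge arbitrarily slowly, and never converges faster than $n^{-1/2}\log n$ in the Wasserstein or Prohorov distance. Under $A4$ as well, the Wasserstein error is determined by the largest jump up to $O(n^{-1/2})$. No correction of the Gaussian limit that keeps its paths continuous can remove this error. Interpolating the ECF does remove it, apart from a factor smaller than every power of $\log n$.

We have not identified the $O(1)$ term in (\ref{main}), and for the Prohorov distance we have obtained the constant $3q_*/4$ only as a lower bound. We also do not know whether the factor $(\log n)^\epsilon$ in Theorem \ref{th:main}(b) can be dropped, or whether the Lipschitz condition is needed in the presence of $A3$. Finally, our upper bounds concern the metric $d$; other metrics for the $J_1$ topology may give other rates.

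\end{document}
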